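# Variational inference for Besov priors in non-linear inverse problems without polynomial growth conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zu, Jia and Wang proved that variational posteriors for rescaled $B^\alpha_{pp}$ priors contract when the size, the Lipschitz constant and the stability constant of the forward map grow polynomially. They left open whether this can be relaxed. We determine the admissible growth for every $1\le p<\infty$. The mean-field posterior contracts under no growth condition at all. The $p$-exponential family needs only that the forward map have size at most $\exp(CM^p)$ on balls of radius $M$. The same bound gives mean-square contraction for both families, and it is sharp. Contraction holds with a fixed radius constant, and stability is needed only on $B^\alpha_{pp}$ balls, which improves the reconstruction rates by powers of the sample size. We apply the results to Darcy flow with the exponential link, to the Calderón problem, and to a subdiffusion equation, whose potential is recovered at the minimax rate in $L^{p\wedge2}$.

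## 1. Introduction

Besov priors model spatially inhomogeneous coefficients in inverse problems for partial differential equations (PDEs). Sampling their posteriors requires many PDE solves. The posterior is therefore often replaced by its Kullback–Leibler (KL) projection $\hat Q$ onto a family of product measures.

The main theorem of Zu, Jia and Wang [25, Theorem 3.5] justifies this replacement for $p\in[1,2]$. Suppose that the supremum norm, the Lipschitz constant and the stability constant of a $\kappa$-smoothing forward map $\mathcal G$ are $O(M^\mu)$, $O(M^l)$ and $O(M^\nu)$ on balls of radius $M$, and that $\alpha+\kappa\ge d(l+1)/p$. Then

$$
\mathbb E\hat Q\|\mathcal G(\theta)-\mathcal G(\theta_0)\|_{L^2_\lambda}^{\frac2{\mu+1}}\lesssim\varepsilon_N^{\frac2{\mu+1}}\log N,\qquad \varepsilon_N=N^{-\frac{\alpha+\kappa}{2\alpha+2\kappa+d}}. \tag{1.1}
$$

There is a companion bound for the parameter, with exponent $2/(\mu+\nu+1)$. Polynomial growth excludes the exponential link function and is an obstacle for severely ill-posed problems. Relaxing it is the first open problem in [25, Section 5.2].

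We solve this problem for the same priors and variational families.

1. **Growth.** The Lipschitz and stability constants may grow arbitrarily fast. For the mean-field family, so may the supremum norm. For the $p$-exponential family, and for mean-square bounds, the exact threshold for the supremum norm is $\exp(O(M^p))$.
2. **Form of contraction.** For a *fixed* $M$, the variational mass outside the prediction ball of radius $M\varepsilon_N$ is at most $N^{-c}$. Under polynomial growth, (1.1) holds with exponent $2$ and without the logarithm.
3. **Range.** All $1\le p<\infty$ are covered without truncating the prior, and the condition $\alpha+\kappa\ge d(l+1)/p$ is dropped.
4. **Reconstruction.** Stability is used only on balls of $B^\alpha_{pp}$. In [25, Theorem 3.5] it is used on the support of the prior, which is $d/p$ derivatives rougher.

A bound on the KL divergence gives only $\hat Q(\|\theta\|>t)\lesssim t^{-p}$, which is too weak to absorb rapidly growing constants. We therefore use the minimality of $\hat Q$ a second time. We split $\hat Q$ into a mixture of highly concentrated members of the *same* family, at an entropy cost $o(N\varepsilon_N^2)$. No component has a smaller objective than $\hat Q$, so almost all components are nearly optimal. Concentration of measure then places each of these near the truth.

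### Related work

Rescaled priors for non-linear problems go back to Monard, Nickl and Paternain [15]; see the monograph [16]. Exact posteriors for $p$-exponential priors are studied in [2, 3]. The general variational theory of Zhang and Gao [23] and Ray and Szabó [18] gives vanishing mass outside radius $M_N\varepsilon_N$ for $M_N\to\infty$. Zu, Jia and Meng [24] treat Gaussian priors under polynomial growth and handle a severely ill-posed problem by changing the prior; see also [7]. Giordano and Szabó [10] recently obtained adaptive rates for truncated Gaussian priors, including a variational interpretation. They assume a bounded forward map with polynomially growing Lipschitz and stability constants.

Several of our tools have precedents. The use of the Donsker–Varadhan inequality and of a conditioned trial measure follows [23]. Lemma 6.2 uses the summability argument of Walker, Lijoi and Prünster [22]. The marginal bound (6.9) is a form of an inequality of Lee [14], and Han and Yang [11] obtain tail bounds from mean-field optimality in parametric models. Low-entropy decompositions of a *target* measure are familiar in mean-field theory [6], and mode collapse [19] is a related phenomenon. To our knowledge, splitting the minimizer within its own family has not been used to prove contraction rates.

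### Organization

Section 2 describes the model and Section 3 states the general theorems. Section 4 treats three inverse problems and Section 5 concludes. The proofs are in Section 6, and the estimates on product measures that they use are in Section 7.

### Basic notations

We use the usual Hölder, Sobolev and Besov spaces $C^b$, $H^\kappa$ and $B^\alpha_{pq}$. A star denotes the dual space. We write $Q\phi=\int\phi\,dQ$, and $D(\cdot\Vert\cdot)$ is the KL divergence. Positive constants $c,C$ may change from line to line. They do not depend on the data or on $N$, which is always taken sufficiently large.

## 2. Statistical setting for general inverse problems

### 2.1. Forward map and variational posterior

Let $\mathcal Z\subset\mathbb R^d$ be a bounded smooth domain and $K\subset\mathcal Z$ a compact set with non-empty interior. Take $\chi\in C_c^\infty(\mathcal Z)$ equal to $1$ on $K$, and put $K'=\operatorname{supp}\chi$. Fix $1\le p<\infty$, $\alpha>d/p$, $\kappa\ge0$ and a non-integer $b\in(0,\alpha-d/p)$. Define

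$$
\Theta=\{\theta\in C^b(\mathbb R^d):\operatorname{supp}\theta\subset K'\},\qquad \mathcal B(M)=\{\theta\in\Theta:\|\theta\|_{B^\alpha_{pp}}\le M\}.
$$

Let $(\mathcal X,\lambda)$ be a probability space and $V$ a finite-dimensional Euclidean space. The forward map $\mathcal G:\Theta\to L^2_\lambda(\mathcal X,V)$ is jointly measurable in the parameter and the design point. The data $D_N$ consist of

$$
Y_j=\mathcal G(\theta_0)(X_j)+\zeta_j,\qquad X_j\sim\lambda,\quad \zeta_j\sim N(0,I_V),\quad j=1,\dots,N,
$$

together with the $X_j$. All $X_j,\zeta_j$ are independent. The truth $\theta_0$ lies in $\mathcal B(R_0)$ and is supported in $K$. The procedure does not use $R_0$.

For a prior $\Pi$ and a family $\mathcal Q$, a variational posterior is any

$$
\hat Q\in\operatorname*{argmin}_{Q\in\mathcal Q}D\big(Q\Vert\Pi(\cdot|D_N)\big).
$$

### 2.2. Besov-type priors

Take a Daubechies basis of $L^2(\mathbb R^d)$ of regularity greater than $\alpha\vee\kappa$. List the basis functions whose supports meet $K$ as $\psi_1,\psi_2,\dots$, in order of increasing level $l_i$. Then $2^{dl_i}\simeq i$. Put

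$$
n=N\varepsilon_N^2=N^{\frac d{2\alpha+2\kappa+d}},\qquad \delta_N=n^{-\alpha/d}=N^{-\frac{\alpha}{2\alpha+2\kappa+d}},
$$

so that $\varepsilon_N=n^{-(\alpha+\kappa)/d}$. For a sequence $x$, let

$$
\theta_x=n^{-1/p}\chi\sum_i2^{-l_i(\alpha+d/2-d/p)}x_i\psi_i .
$$

Let $\pi$ be the law with density proportional to $e^{-|v|^p/p}$, and let $\xi,\xi_1,\xi_2,\dots$ be independent with law $\pi$. The rescaled Besov prior of [25] is the law of $\theta_x$ under $\Pi=\pi^{\otimes\mathbb N}$. The two variational families are:

- $\mathcal Q_{MF}$, all product probability measures on $\mathbb R^{\mathbb N}$;
- $\mathcal Q_E$, the laws of $(a_i+\tau_i\xi_i)_i$ with $a_i\in\mathbb R$ and $\tau_i\ge0$.

We compute divergences between laws of the coefficients, and write $\theta$ for $\theta_x$. This agrees with the divergence between laws of $\theta_x$ whenever $x\mapsto\theta_x$ is injective. That is the case, for example, if the basis starts at a level so fine that every $\psi_i$ is supported in $\{\chi\ne0\}$.

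Both families are weakly closed, and KL sublevel sets are weakly compact. Hence a minimizer exists whenever the infimum is finite. When taking expectations we use any measurable choice of minimizer.

## 3. Variational posterior consistency theorem

### 3.1. Conditions for the forward map

**Condition 3.1 (Locally Lipschitz).** There are non-decreasing functions $U,L:[0,\infty)\to[1,\infty)$ such that, whenever $\|\theta\|_{C^b}\vee\|\theta'\|_{C^b}\le M$,

$$
\sup_{y\in\mathcal X}|\mathcal G(\theta)(y)|\le U(M),\qquad \|\mathcal G(\theta)-\mathcal G(\theta')\|_{L^2_\lambda}\le L(M)\|\theta-\theta'\|_{(H^\kappa(\mathcal Z))^*}.
$$

**Condition 3.2 (Growth).** $\log U(M)=O(M^p)$ as $M\to\infty$.

We impose no stability condition. Reconstruction is expressed through the modulus of continuity

$$
\omega_r(M,t)=\sup\big\{\|\theta-\theta_0\|_{L^r}:\ \theta\in\mathcal B(M),\ \|\mathcal G(\theta)-\mathcal G(\theta_0)\|_{L^2_\lambda}\le t\big\}.
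$$

### 3.2. Results for rescaled Besov priors

**Theorem 3.3.** *Assume Condition 3.1. Let $\mathcal Q=\mathcal Q_{MF}$, or let $\mathcal Q=\mathcal Q_E$ and assume also Condition 3.2. There are $M,C,c>0$ such that, with probability at least $1-Ce^{-n}$, every variational posterior satisfies*

$$
\hat Q\big(\|\theta\|_{C^b}>t\big)\le N^{-ct^p}\quad\text{for all }t\ge M, \tag{3.1}
$$

$$
\hat Q\big(\|\mathcal G(\theta)-\mathcal G(\theta_0)\|_{L^2_\lambda}>M\varepsilon_N\big)\le N^{-c}, \tag{3.2}
$$

$$
\hat Q\big(\|\theta-\theta_0\|_{L^r}>\omega_r(M,M\varepsilon_N)+M\delta_N\big)\le N^{-c}\quad\text{for }1\le r\le2. \tag{3.3}
$$

*The constants depend on $\mathcal G$ and $\theta_0$ only through $U$, $L$ and $R_0$.*

**Theorem 3.4.** *Assume Conditions 3.1 and 3.2, and let $\mathcal Q$ be either family. Let $\Gamma\ge1$ be non-decreasing with $\log\Gamma(M)=O(M^p)$. With probability at least $1-Ce^{-n}$,*

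$$
\hat Q\Big[\Gamma(\|\theta\|_{C^b})^2\,\|\mathcal G(\theta)-\mathcal G(\theta_0)\|^2_{L^2_\lambda}\Big]\le C\varepsilon_N^2. \tag{3.4}
$$

*If $U$ and $\Gamma$ grow polynomially, then (3.4) also holds in expectation, whatever the growth of $L$.*

The conditions of [25, Theorem 3.5] are posed on $B^{b'}_{pp}$ for some $b'<\alpha-d/p$. For $b>b'$ the space $\Theta$ embeds in $B^{b'}_{pp}$, so those conditions imply ours with polynomial $U$. Their stability condition bounds a loss $F(\|f_\theta-f_{\theta_0}\|)$ by the prediction error times a polynomial $\Gamma$. Under their assumptions, Theorem 3.4 therefore gives

$$
\mathbb E\hat Q\|\mathcal G(\theta)-\mathcal G(\theta_0)\|_{L^2_\lambda}^2+\mathbb E\hat Q\,F(\|f_\theta-f_{\theta_0}\|)^2\lesssim\varepsilon_N^2 .
$$

By Jensen's inequality, this implies both of their bounds without the factor $\log N$.

### 3.3. Sharpness

**Theorem 3.5.** *Let $\theta_0=0$, and let $U:[0,\infty)\to[1,\infty)$ be any non-decreasing function violating Condition 3.2.*

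*(a) There is a forward map satisfying Condition 3.1 with this $U$ for which $D(Q\Vert\Pi(\cdot|D_N))=\infty$ for every $Q\in\mathcal Q_E$.*

*(b) There is a forward map satisfying Condition 3.1 with this $U$ for which, for both families, the minimal divergence is finite but $\hat Q\|\mathcal G(\theta)-\mathcal G(\theta_0)\|^2_{L^2_\lambda}=\infty$ almost surely.*

The polynomial remainder in (3.2) is also unavoidable for $\mathcal Q_E$, uniformly over the forward maps allowed in Theorem 3.3.

**Proposition 3.6.** *Let $\theta_0=0$ and $\mathcal Q=\mathcal Q_E$. There are maps $\mathcal G_N$ satisfying Condition 3.1 with $U(M)=1+M$ and a fixed constant $L$ such that, with probability at least $1/2$,*

$$
\hat Q\big(\|\mathcal G_N(\theta)-\mathcal G_N(\theta_0)\|_{L^2_\lambda}\ge N^c\varepsilon_N\big)\ge N^{-C}.
$$

## 4. Contraction rates for three typical inverse problems

We say that $\hat Q$ *contracts at rate $r_N$* in a given loss if, with probability at least $1-Ce^{-n}$, the loss exceeds $Cr_N$ on a set of $\hat Q$-mass at most $N^{-c}$. In this section $\mathcal Q$ is either family, $\lambda$ is uniform, and link functions $\Phi$ are smooth with $\Phi'>0$. Put

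$$
\alpha_*=\alpha-d\,(1/p-1/2)_+ .
$$

### 4.1. Darcy flow problem

Let $\mathcal X=\mathcal Z$, and let $g\in C^\infty(\bar{\mathcal Z})$ with $\inf g>0$. Let $\mathcal G(\theta)=u_f$ solve

$$
\nabla\cdot(f\nabla u)=g\ \text{ in }\mathcal Z,\qquad u=0\ \text{ on }\partial\mathcal Z,\qquad f=f_\theta=\Phi(\theta).
$$

Assume $\Phi(v)\ge e^{-C(1+|v|^p)}$. This allows $\Phi=\exp$ for every $p$, including the critical case $p=1$.

**Theorem 4.1.** *Let $\kappa=1$ and $\alpha>1+d/p$. Then Conditions 3.1 and 3.2 hold for $b>1$, and $\hat Q$ contracts in $\|f_\theta-f_{\theta_0}\|_{L^2}$ at rate $\varepsilon_N^{(\alpha_*-1)/(\alpha_*+1)}$.*

For comparison, [25, Theorem 4.1] requires $\alpha>(2+2d/p)\vee(4d/p-1)$ and a link with bounded derivatives. Its exponent is $(s-1)/(s+1)$ with $s<\alpha_*-d/p$. For $p=2$ our rate is that of penalized least squares [17], which [10] attains up to logarithms.

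### 4.2. Inverse potential problem for a subdiffusion equation

Let $\mathcal X=\mathcal Z=(0,1)$, $0<\beta<1$, and $q=q_\theta=\Phi(\theta)$ with $0<\Phi<M_0$. Let $\mathcal G(\theta)=u_q(T)$, where

$$
\partial_t^\beta u-u''+qu=f,\qquad u(0,t)=a_0,\quad u(1,t)=a_1,\quad u(\cdot,0)=u_0 .
$$

Here $\partial_t^\beta$ is the Caputo derivative, $f,u_0\in L^2$, $f\ge0$ and $a_0,a_1>0$.

**Theorem 4.2.** *Let $\kappa=2$, $\alpha>2+1/p$, and let $T$ be sufficiently large. Then Conditions 3.1 and 3.2 hold for $b>2$, and $\hat Q$ contracts*

- *in $\|q_\theta-q_{\theta_0}\|_{L^{p\wedge2}}$ at rate $N^{-\alpha/(2\alpha+5)}$;*
- *in $\|q_\theta-q_{\theta_0}\|_{L^2}$ at rate $\varepsilon_N^{\alpha_*/(\alpha_*+2)}$.*

*The first rate is minimax optimal over the truths in $\mathcal B(R_0)$ supported in $K$.*

The $L^2$ exponent in [25, Theorem 4.3] is $s/(s+2)$ for integers $s<\alpha_*-1/p$.

### 4.3. Calderón problem

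Let $d\ge3$ and let $\partial\mathcal Z$ be connected. Write $\Lambda_f$ for the Dirichlet-to-Neumann map of $\nabla\cdot(f\nabla\,\cdot)$. Let $\mathcal X=\partial\mathcal Z\times\partial\mathcal Z$, and let $\mathcal G(\theta)$ be the integral kernel of $\Lambda_{e^\theta}-\Lambda_1$.

**Theorem 4.3.** *Let $\kappa=0$ and $\alpha>2+d/(p\wedge2)$. Then Conditions 3.1 and 3.2 hold for $b>1$, and $\hat Q$ contracts in $\|e^\theta-e^{\theta_0}\|_{L^2}$ at rate $(\log N)^{-c}$ for some $c>0$.*

Logarithmic rates for exact posteriors with Gaussian priors, in a white noise model, are due to Abraham and Nickl [1].

## 5. Conclusion

### 5.1. Summary of findings

Mean-field variational posteriors for rescaled Besov priors contract under conditions on bounded sets alone, as exact posteriors do. Growth matters only for the $p$-exponential family and for second moments. In both cases only the size of the forward map is restricted, and the threshold is $\exp(O(M^p))$.

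### 5.2. Limitations and future directions

The prior depends on $\alpha$, the truth must have smoothness above $d/p$, and $\hat Q$ is a global minimizer. We have not optimized the exponent $c$ in (3.2). We do not claim optimality of the Darcy reconstruction rate, for which a faster local minimax rate is reported in [10, Section 1.1]. Nor do we claim it for the $L^2$ rate in Theorem 4.2 when $p<2$.

## 6. Proofs of results for inverse problems

### 6.1. Sequence norms and the free energy

Define

$$
\gamma_0=\frac{\alpha-b}d-\frac1p,\quad \gamma_1=\frac\alpha d-\frac1p,\quad \gamma_2=\frac{\alpha+\kappa}d-\frac1p,\quad \eta=\frac{\gamma_0}4\wedge\frac1{8\gamma_2+34}.
$$

Then $0<\gamma_0<\gamma_1\le\gamma_2$. Set

$$
w_i=i^{-1/2}\big[(n/i)^{\gamma_1}\vee(n/i)^{\gamma_2}\big],\qquad
s_i=\begin{cases}(i/n)^{\gamma_2+1/2},&i\le n,\\ (i/n)^\eta,&i>n,\end{cases}
$$

$$
\rho(x)=n^{-1/p}\sup_i i^{-\gamma_0}|x_i|,\qquad |x|_w^2=\sum_iw_i^2x_i^2,\qquad \mathcal E(x)=\frac1{2p}\sum_i|x_i|^p\mathbf 1_{\{|x_i|\ge s_i\}}.
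$$

The wavelet characterization of Besov norms [9, Chapter 4] and the boundedness of multiplication by $\chi$ give

$$
\begin{aligned}
\|\theta_x\|_{C^b}&\lesssim\rho(x),& \|\theta_x\|^p_{B^\alpha_{pp}}&\lesssim n^{-1}\sum_i|x_i|^p,\\
\|\theta_x\|_{L^2}&\lesssim\delta_N|x|_w,\qquad& \|\theta_x\|_{(H^\kappa)^*}&\lesssim\varepsilon_N|x|_w.
\end{aligned}\tag{6.1}
$$

Since $\theta_0$ is supported in $K$, we also have $\theta_0=\theta_{x^0}$ with $\sum_i|x^0_i|^p\le Cn$.

Note that $s_i\le i^\eta$ for all $i$, that $w_is_i=n^{-1/2}$ for $i\le n$, and that $\sum_{i\le n}\log(n/i)\le n$. Hence

$$
|s|_w\le C,\qquad \sum_{i\le n}\log(1/s_i)\le Cn,\qquad \rho(x)^p\le\frac{1+2p\,\mathcal E(x)}n. \tag{6.2}
$$

Put $g_x=\mathcal G(\theta_x)-\mathcal G(\theta_0)$ and $\Delta(x)=\|g_x\|_{L^2_\lambda}/\varepsilon_N$. The log-likelihood ratio is

$$
\ell(x)=\sum_j\Big(\langle\zeta_j,g_x(X_j)\rangle-\tfrac12|g_x(X_j)|^2\Big)\le W:=\tfrac12\sum_j|\zeta_j|^2 .
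$$

Let $d\widetilde\Pi=e^\ell d\Pi$ be the unnormalized posterior, so that $\mathbb E\widetilde\Pi\phi=\Pi\phi$ for non-random $\phi\ge0$. The *free energy*

$$
\mathcal F(Q)=D(Q\Vert\Pi)-Q\ell=D\big(Q\Vert\Pi(\cdot|D_N)\big)-\log\widetilde\Pi(\mathbb R^{\mathbb N})
$$

is minimized over $\mathcal Q$ by $\hat Q$. The Donsker–Varadhan inequality gives

$$
Q\phi\le\mathcal F(Q)+\log\widetilde\Pi e^\phi\quad(\phi\ge0),\qquad\quad \mathcal F(Q)\ge-\log\widetilde\Pi(B)\quad\text{if }Q(B)=1. \tag{6.3}
$$

For a countable partition $(B_z)$, the formula for conditional densities gives

$$
\sum_zQ(B_z)\,\mathcal F\big(Q(\cdot|B_z)\big)=\mathcal F(Q)-\sum_zQ(B_z)\log Q(B_z). \tag{6.4}
$$

The same identity holds with $D(\cdot\Vert\Pi)$ in place of $\mathcal F$.

### 6.2. Measures of small free energy

The hypotheses of Theorem 3.3 are in force in Sections 6.2–6.4.

**Lemma 6.1.** *There is a non-random $Q^*\in\mathcal Q$ with $\mathbb Ee^{\mathcal F(Q^*)}\le e^{Cn}$.*

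*Proof.* Let $I=\{i:i\le n\text{ or }|x_i^0|>1\}$, so that $|I|\le Cn$. Let $Q^\circ\in\mathcal Q_E$ have $a_i=x^0_i\mathbf 1_I(i)$ and $\tau_i=s_i\wedge1$. Its factors outside $I$ equal $\pi$. By (7.1) and (6.2),

$$
D(Q^\circ\Vert\Pi)\le\sum_{i\le n}\log(1/s_i)+C\sum_{i\in I}(1+|x_i^0|^p)\le Cn .
$$

Since $|a_i-x_i^0|\vee\tau_i\le s_i$, we have $Q^\circ|x-x^0|_w^2\le C$. Also $\rho(x)\le C+\rho((\xi_i))$.

For $\mathcal Q_{MF}$, let $Q^*$ be $Q^\circ$ conditioned on $\{\rho((\xi_i))\le C'\}$. This is a product event, and by Lemma 7.2 it has probability at least $1/2$ for large $C'$. By (6.4), $D(Q^*\Vert\Pi)\le2(Cn+\log2)$. For $\mathcal Q_E$, let $Q^*=Q^\circ$.

In both cases $v(y)=Q^*|g_x(y)|^2$ satisfies

$$
\sup v\le C,\qquad \int v\,d\lambda\le C\varepsilon_N^2 .
$$

On $\{\rho((\xi_i))\le C'\}$ this follows from Condition 3.1 and (6.1). The complement matters only for $\mathcal Q_E$. By Condition 3.2 and Lemma 7.2, its contribution to $v(y)$ is at most $\sum_{k\ge1}e^{Ck^p-cnk^p}\le\varepsilon_N^2$.

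Finally, integrate out the Gaussian noise and use $|Q^*g_x(y)|^2\le v(y)$. This gives

$$
\mathbb Ee^{-Q^*\ell}\le\Big(\int e^v\,d\lambda\Big)^N\le(1+C\varepsilon_N^2)^N\le e^{Cn}.\qquad\square
$$

Put $\Xi=\mathcal F(Q^*)_++(\log\widetilde\Pi e^{\mathcal E})_+$. By (6.3), Lemmas 6.1 and 7.2, and the Cauchy–Schwarz inequality,

$$
\hat Q\mathcal E\le\Xi,\qquad \mathbb Ee^{\Xi/2}\le e^{Cn}. \tag{6.5}
$$

**Lemma 6.2.** *There is a constant $C_1$ with the following property. For every $R>0$ there are a constant $C_R$ and an event $\Omega_R$ of probability at least $1-3e^{-n}$ on which $\Xi\le C_1n$, $W\le C_1N$, and every probability measure $Q$ with $\mathcal F(Q)\le\mathcal F(Q^*)+n$ satisfies*

$$
Q\mathcal E\le C_1n,\qquad Q\big[\Delta^2\mathbf 1_{\{\rho\le R\}}\big]\le C_R. \tag{6.6}
$$

*Proof.* The bounds on $\Xi$ and $W$ follow from Markov's inequality applied to exponential moments. The bound on $Q\mathcal E$ then follows from (6.3). In the rest of the proof, constants may depend on $R$.

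Let $P_\theta$ be the law of one observation. The Hellinger distance satisfies

$$
h^2(P_\theta,P_{\theta'})=1-\int e^{-|\mathcal G(\theta)-\mathcal G(\theta')|^2/8}\,d\lambda .
$$

On bounded subsets of $\Theta$ it is therefore equivalent to the prediction distance.

Take the cells $B_z$ of Lemma 7.2 and put $A_z=B_z\cap\{\rho\le R\}$. Discard the null sets and choose $x_z\in A_z$. By Condition 3.1 and (6.1), $\|g_x-g_{x_z}\|_{L^2_\lambda}\le C\varepsilon_N$ on $A_z$. Hellinger balls are convex, so every mixture $P$ of $\{P_{\theta_x}:x\in A_z\}$ satisfies

$$
h^2(P,P_{\theta_0})\ge\big(c_1\Delta(x_z)^2-C\big)\varepsilon_N^2 .
$$

The ratio $\widetilde\Pi(A_z)/\Pi(A_z)$ is the product over $j$ of the predictive likelihood ratios under the prior $\Pi(\cdot|A_z)$. Given the earlier observations, the $j$-th predictive law is such a mixture $P$. The square root of its likelihood ratio has conditional mean $1-h^2(P,P_{\theta_0})$. Consequently

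$$
\mathbb E\,\widetilde\Pi(A_z)^{1/2}\le\Pi(B_z)^{1/2}e^{Cn-c_1n\Delta(x_z)^2}.
$$

On $A_z$ we have $\Delta^2\le2\Delta(x_z)^2+C$. Subadditivity of the square root and Lemma 7.2 now give

$$
\mathbb E\Big(\widetilde\Pi\exp\big\{c_1n\Delta^2\mathbf 1_{\{\rho\le R\}}\big\}\Big)^{1/2}\le1+e^{Cn}\sum_z\Pi(B_z)^{1/2}\le e^{C'n}.
$$

Markov's inequality and (6.3) yield the second bound in (6.6). $\square$

### 6.3. Splitting the variational posterior

Let $m=n^{1-\eta}$. Put $u_i=N^{-1}$ for $i\le m$ and $u_i=i^{4\eta}$ for $i>m$. A *thin box* is a product of intervals of lengths at most $2u_i$.

**Lemma 6.3.** *On $\Omega_R$ there are measures $Q_z\in\mathcal Q$, indexed by an auxiliary random variable $z$, such that:*

1. $\mathbb E_z\mathcal F(Q_z)\le\mathcal F(\hat Q)+Cn^{1-\eta/2}\log N$;
2. *the mixture $\mathbb E_zQ_z$ is within $1/N$ of $\hat Q$ in total variation;*
3. *each $Q_z$ gives mass at least $1-1/N$ to some thin box.*

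*Proof.* **The family $\mathcal Q_{MF}$.** For $x\sim\hat Q$, put $z_i=\operatorname{sgn}(x_i)\lfloor|x_i|/u_i\rfloor$. For $i>m$ we have $u_i\ge s_i\vee1$, so

$$
|z_i|\le i^{-4\eta}|x_i|^p\mathbf 1_{\{|x_i|\ge s_i\}}.
$$

Since $\hat Q\mathcal E\le C_1n$, the sequence $z$ is almost surely finitely supported. It thus takes countably many values. Let $Q_z$ be $\hat Q$ conditioned on $z$. This is a product measure carried by a thin box, and $\mathbb E_zQ_z=\hat Q$.

By (6.4), it remains to bound the Shannon entropy of $z$. For an integer-valued variable $Z$, comparison with a two-sided geometric law gives

$$
\operatorname{Ent}(Z)\le C+\log(1+\mathbb E|Z|),\qquad \operatorname{Ent}(Z)\le\mathbb E|Z|\log k+4/k\quad(k\ge2).
$$

For $i\le m$ use the first bound, with $\mathbb E|z_i|\le N(1+2pC_1n)$. For $i>m$ use the second with $k=i^2$. Then

$$
\operatorname{Ent}(z)\le Cm\log N+Cn\sup_{i>m}i^{-4\eta}\log i+C\le Cn^{1-\eta/2}\log N .
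$$

**The family $\mathcal Q_E$.** Conditioning leaves this family, so we use a convolution instead. Write $x_i=a_i+\tau_i\xi_i$ under $\hat Q$. All $\tau_i$ are positive because $\mathcal F(\hat Q)<\infty$. With probability at least $\mathbb P(\xi\ge1)$ we have $|x_i|\ge|a_i|+\tau_i$. Therefore

$$
\sum_i(|a_i|+\tau_i)^p\,\mathbf 1_{\{|a_i|+\tau_i\ge s_i\}}\le C\hat Q\mathcal E\le C\,\Xi. \tag{6.7}
$$

Let $S=\{i:i\le m\text{ or }\tau_i>i^\eta\}$. From (6.7), $s_i\le i^\eta$ and $\Xi\le C_1n$ we get

$$
|S|\le m+Cnm^{-\eta}\le Cn^{1-\eta/2},\qquad \max_{i\in S}\tau_i\le Cn,
$$

$$
\sum_{i\in S}\hat Q|x_i|^p\le2p\,\hat Q\mathcal E+\sum_{i\in S}s_i^p\le Cn .
$$

Let $t=N^{-4}$ and $z\sim\pi^{\otimes S}$. Define $Q_z\in\mathcal Q_E$ by replacing the $i$-th coordinate, for each $i\in S$, by

$$
a_i+(1-t)\tau_iz_i+t\tau_i\xi_i .
$$

Lemma 7.1 gives the inequality of measures

$$
\mathbb E_zQ_z\le(1-t)^{-2|S|}\hat Q\le(1+N^{-2})\hat Q,
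$$

which proves (2).

Put $\Psi=W-\ell+\sum_{i\in S}|x_i|^p/p$. Then $\Psi\ge0$ and $\hat Q\Psi\le W+\mathcal F(\hat Q)+Cn\le CN$. By (7.1),

$$
\mathcal F(Q_z)-\mathcal F(\hat Q)=|S|\log(1/t)+Q_z\Psi-\hat Q\Psi .
$$

The mean of the right side is at most $4|S|\log N+N^{-2}\hat Q\Psi$, which proves (1).

With probability at least $1-1/N$ we have $|\xi_i|\le(ni)^\eta$ for all $i$. On this event, consider the distance of the $i$-th coordinate of $Q_z$ from its centre. For $i\le m$ it is at most $Ctn^2\le N^{-1}$. For $i>m$ it is at most $i^\eta(ni)^\eta\le i^{4\eta}$, because $n\le m^2$. This proves (3). $\square$

### 6.4. Contraction rates for rescaled Besov priors

*Proof of Theorem 3.3.* Let $R_1=(1+16pC_1)^{1/p}$ and work on $\Omega_{R_1}$. Define

$$
A=\{\mathcal E\le8C_1n,\ \Delta^2\le8C_{R_1}\},\qquad A^+=\Big\{x:\rho(x)\le R_1+2,\ \inf_{y\in A}|x-y|_w<1\Big\}.
$$

By (6.2), $\mathcal E\le8C_1n$ implies $\rho\le R_1$. So (6.6) and Markov's inequality show that $Q(A)\ge3/4$ whenever $\mathcal F(Q)\le\mathcal F(\hat Q)+n$.

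**(i) Concentration on $A^+$.** Take the measures $Q_z$ of Lemma 6.3. Since $\hat Q$ is a minimizer, $\mathcal F(Q_z)-\mathcal F(\hat Q)\ge0$ for every $z$. Markov's inequality therefore applies and gives

$$
\mathbb P_z\big(\mathcal F(Q_z)>\mathcal F(\hat Q)+n\big)\le Cn^{-\eta/2}\log N .
$$

For every other $z$, condition $Q_z$ on its thin box. The result is a product measure giving $A$ mass at least $1/2$. Lemma 7.3 then yields $Q_z(A^+)\ge1-Cn^{-1/2}$. Average over $z$ and recall that $n$ is a positive power of $N$. We obtain

$$
\hat Q(A^+)\ge1-N^{-c}. \tag{6.8}
$$

**(ii) Proof of (3.2) and (3.3).** Let $x\in A^+$ and choose $y\in A$ with $|x-y|_w<1$. Put $y'_i=y_i\mathbf 1_{\{|y_i|\ge s_i\}}$. Then

$$
\sum_i|y_i'|^p=2p\,\mathcal E(y)\le Cn,\qquad |y-y'|_w\le|s|_w\le C,
$$

and $\rho\le R_1+2$ at each of $x,y,y'$. Condition 3.1 and (6.1) give

$$
\Delta(x)\le C,\qquad \Delta(y')\le C,\qquad \theta_{y'}\in\mathcal B(C),\qquad \|\theta_x-\theta_{y'}\|_{L^2}\le C\delta_N .
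$$

With (6.8), the first bound proves (3.2) and the other three prove (3.3).

**(iii) Proof of (3.1) for $\mathcal Q_{MF}$.** If the event $B$ depends on a single coordinate, then

$$
\hat Q(B)\le e^{\mathcal F(\hat Q)}\,\widetilde\Pi(B). \tag{6.9}
$$

This is clear from (6.3) if $\hat Q(B)\in\{0,1\}$. Otherwise let $Q_1=\hat Q(\cdot|B)$ and $Q_0=\hat Q(\cdot|B^c)$. Each mixture $vQ_1+(1-v)Q_0$ is a product measure. By (6.4), its free energy is

$$
v\mathcal F(Q_1)+(1-v)\mathcal F(Q_0)+v\log v+(1-v)\log(1-v).
$$

This is minimal at $v=\hat Q(B)$, which forces $\hat Q(B)=e^{\mathcal F(\hat Q)-\mathcal F(Q_1)}$. Now (6.3) gives (6.9).

For $t\ge1$, apply (6.9) to the events $\{|x_i|>tn^{1/p}i^{\gamma_0}\}$. On the $i$-th event, $\mathcal E\ge nt^pi^{p\gamma_0}/(2p)$. Summing over $i$,

$$
\hat Q(\rho>t)\le e^{\Xi}\sum_ie^{-nt^pi^{p\gamma_0}/(2p)}\le Ce^{\Xi-nt^p/(2p)}. \tag{6.10}
$$

Since $\Xi\le C_1n$, this proves (3.1), even with the bound $e^{-cnt^p}$.

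**(iv) Proof of (3.1) for $\mathcal Q_E$.** Let $R_2=R_1+2$ and $v_i=n^{1/p}i^{\gamma_0}/\tau_i$. By (6.8), $\hat Q(\rho>R_2)\le N^{-c}<1/2$. Symmetry of $\xi$ then gives $\rho(a)\le R_2$, and hence $\mathbb P(|\xi|>2R_2v_i)\le N^{-c}$. By (7.2), $v_i^p\ge c\log N$ for all $i$.

Also, (6.7) gives $\tau_i\le Cn^{1/p}i^\eta$, so $v_i^p\ge c\,i^{p\gamma_0/2}$. For $t\ge1$ it follows that

$$
\hat Q(\rho>R_2+t)\le\sum_i\mathbb P(|\xi|>tv_i)\le C\sum_ie^{-ct^p(\log N+i^{p\gamma_0/2})}\le CN^{-ct^p}.
$$

Together with (6.1), this proves (3.1). $\square$

*Proof of Theorem 3.4.* Steps (iii) and (iv) show that on $\Omega_{R_1}$ we have $\hat Q(\rho>t)\le N^{-ct^p}$ for all $t\ge C$. For a sufficiently large fixed integer $R$, the contribution of $\{\rho>R\}$ to (3.4) is thus at most

$$
\sum_{k\ge R}e^{Ck^p}N^{-ck^p}\le N^{-1}\le\varepsilon_N^2 .
$$

On $\Omega_R$, the contribution of $\{\rho\le R\}$ is at most $C\varepsilon_N^2$ by (6.6). This proves (3.4) on $\Omega_{R_1}\cap\Omega_R$.

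If $U$ and $\Gamma$ are polynomial, the integrand in (3.4) is at most $C(1+\rho)^k$ for some $k$. The bounds (6.7) and (6.10) hold for almost all data, and they imply

$$
\hat Q(1+\rho)^{2k}\le C(1+\Xi)^{2k}.
$$

For $\mathcal Q_{MF}$, integrate (6.10). For $\mathcal Q_E$, (6.7) gives $\rho(x)\le C(1+\Xi)\sup_ii^{\eta-\gamma_0}(1+|\xi_i|)$, and this supremum has all moments.

By (6.5), $\mathbb E(1+\Xi)^{2k}\le Cn^{2k}$. By the Cauchy–Schwarz inequality, the complement of $\Omega_{R_1}\cap\Omega_R$ contributes at most $Cn^ke^{-n/2}\le\varepsilon_N^2$ to the expectation. $\square$

### 6.5. Sharpness

Take $\mathcal X=(0,1)$ with the uniform law and $V=\mathbb R$. Fix a wavelet $\psi_k$ supported in $K$, and set $y=y(\theta)=\langle\theta,\psi_k\rangle/\|\psi_k\|_{L^1}$. Then

$$
|y(\theta)|\le\|\theta\|_\infty,\qquad |y(\theta)|\lesssim\|\theta\|_{(H^\kappa)^*},\qquad y(\theta_x)=\sigma x_k\quad\text{with }\sigma\simeq n^{-1/p}.
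$$

*Proof of Theorem 3.5.* Let $G(v)=\int_{(v-1)_+}^vU$ for $v\ge0$. This function is locally Lipschitz and at most $U(v)$. For $v\ge1$ it is at least $U(v-1)$.

Suppose $y=a+\tau\xi$ with $\tau>0$. Then $\mathbb P(M+1\le y\le M+2)\ge e^{-C_{a,\tau}M^p}$ for large $M$. Since $\limsup_{M\to\infty}M^{-p}\log U(M)=\infty$, it follows that

$$
\mathbb E\big[G(|y|)^2|y|^{-1}\mathbf 1_{\{|y|>v_0\}}\big]=\infty\quad\text{for every }v_0\ge1. \tag{6.11}
$$

(a) Let $\mathcal G(\theta)$ be the constant function $G(|y|)$. If $Q\in\mathcal Q_E$ has $\tau_k>0$, then $Q\ell=-\infty$ by (6.11). If $\tau_k=0$, then $D(Q\Vert\Pi)=\infty$. In both cases $\mathcal F(Q)=\infty$.

(b) Let $\mathcal G(\theta)(u)=G(|y|)(1-u|y|)_+$. Then $\ell$ is a continuous function of $y$ that vanishes for $|y|\ge1/\min_jX_j$. It is therefore bounded, and $\mathcal F(\Pi)<\infty$. For $|y|\ge1$,

$$
\|\mathcal G(\theta)\|_{L^2}^2=\frac{G(|y|)^2}{3|y|}.
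$$

For $\mathcal Q_E$ the minimizer has $\tau_k>0$, and (6.11) applies. For $\mathcal Q_{MF}$, the posterior is itself a product measure and so equals $\hat Q$. Its tails in $y$ are a constant multiple of the prior tails, so (6.11) applies again. $\square$

*Proof of Proposition 3.6.* Let $\mathcal G_N(\theta)$ be the constant function $(|y|-\sigma)_+$, so that $g_x=\sigma(|x_k|-1)_+$. The event $|\sum_j\zeta_j|\le\sqrt N$ has probability greater than $1/2$. On it,

$$
-\tfrac12\le-\ell\le\tfrac12+Ng_x^2 .
$$

Let $Q$ be $\Pi$ with its $k$-th factor replaced by the law of $\tau_*\xi$, where $\tau_*=(C'\log N)^{-1/p}$. For $C'$ large, $NQg_x^2\le1$. By (7.1),

$$
\log(1/\tau_k)-2\le\mathcal F(\hat Q)\le\mathcal F(Q)\le\log(1/\tau_*)+2 .
$$

Thus $\tau_k\ge e^{-4}\tau_*$. By (7.2), $\hat Q(g_x\ge\sigma)\ge\mathbb P(\xi\ge2e^4/\tau_*)\ge N^{-C}$. Finally, $\sigma/\varepsilon_N\simeq n^{\gamma_2}$. $\square$

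### 6.6. Contraction rates of the Darcy flow problem

We use two facts about link functions in all three examples. First, $|\Phi(\theta)-\Phi(\theta')|\simeq|\theta-\theta'|$ on bounded sets. By (3.1) and (3.3), it therefore suffices to verify the conditions and bound $\omega_r$. Second, $\Phi(\theta)-\Phi(0)$ is bounded in $B^\alpha_{pp}$ for $\theta\in\mathcal B(M)$ [5, Theorem 2.87].

*Proof of Theorem 4.1.* The weak maximum estimate [8, Theorem 8.16] gives $\|u_f\|_\infty\le C/\inf f$. This is Condition 3.2.

On a ball of $C^b$ with $b>1$, Schauder theory bounds $u_f$ in $C^{2+c}(\bar{\mathcal Z})$ for some $c>0$. On such a ball, the solution $v\in H^1_0$ of $\nabla\cdot(f\nabla v)=\phi$ satisfies $\|v\|_{H^2}\le C\|\phi\|_{L^2}$ [8, Chapters 6 and 8]. For $f'=f_{\theta'}$, integration by parts gives

$$
\int(u_f-u_{f'})\phi=\int(\theta-\theta')\,\varphi\,\nabla u_{f'}\cdot\nabla v,\qquad \varphi=\int_0^1\Phi'\big(\theta'+t(\theta-\theta')\big)\,dt .
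$$

Since $\|\varphi\nabla u_{f'}\cdot\nabla v\|_{H^1}\le C\|\phi\|_{L^2}$, Condition 3.1 holds with $\kappa=1$.

Now let $\theta\in\mathcal B(M)$, $f_0=f_{\theta_0}$ and $k=(f-f_0)/f_0\in C^1_c(\mathcal Z)$. We have

$$
\nabla\cdot(kf_0\nabla u_{f_0})=\nabla\cdot\big(f\nabla(u_{f_0}-u_f)\big).
$$

The integral of $k$ times the left side equals $\frac12\int k^2g$. Hence $\|f-f_0\|_{L^2}\le C\|u_f-u_{f_0}\|_{H^2}$, an estimate also found in [17].

Next write the equation as $\nabla\cdot\nabla u_f=g/f-\nabla\log f\cdot\nabla u_f$. Because $\alpha-1>d/p$, elements of $B^{\alpha-1}_{pp}$ are pointwise multipliers of $B^t_{pp}$ for $0<t\le\alpha-1$. The inverse Dirichlet Laplacian maps $B^t_{pp}(\mathcal Z)$ boundedly to $B^{t+2}_{pp}(\mathcal Z)$ for $t>0$ [20, Section 4.3]. Starting from the Schauder bound, finitely many iterations bound $u_f$ in

$$
B^{\alpha+1}_{pp}(\mathcal Z)\subset B^{\alpha_*+1}_{2\infty}(\mathcal Z).
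$$

Interpolating $H^2$ between this last space and $L^2$ gives $\omega_2(M,t)\le Ct^{(\alpha_*-1)/(\alpha_*+1)}$. The term $\delta_N=\varepsilon_N^{\alpha/(\alpha+1)}$ in (3.3) is of smaller order. $\square$

### 6.7. Contraction rates of the inverse potential problem

*Proof of Theorem 4.2.* As in [13], we treat large $T$ as a perturbation of the steady state, here in a negative norm.

Let $\mathcal D=H^2\cap H^1_0$, and let $A_q=-\partial^2+q$ have domain $\mathcal D$. All constants below are uniform over $0\le q\le M_0$. We have $\|A_q\phi\|_{L^2}\simeq\|\phi\|_{H^2}$ on $\mathcal D$, and by duality $\|A_q^{-1}\phi\|_{L^2}\simeq\|\phi\|_{\mathcal D^*}$. Since $H^2(0,1)$ is an algebra,

$$
\|\phi v\|_{\mathcal D^*}\lesssim\|\phi\|_{\mathcal D^*}\|v\|_{H^2}. \tag{6.12}
$$

Let $v_q$ solve $-v''+qv=f$ with boundary values $a_0,a_1$. It is bounded in $H^2$. Comparison with the solution of $-v''+M_0v=0$ with the same boundary values shows that $v_q\ge c>0$. So $1/v_q$ is bounded in $H^2$ too. From $v_q-v_{q'}=-A_q^{-1}[(q-q')v_{q'}]$ and (6.12) we obtain

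$$
\|v_q-v_{q'}\|_{L^2}\simeq\|q-q'\|_{\mathcal D^*}.
$$

The solution formula [12, Chapter 6] reads $u_q(T)=v_q+E_q(u_0-v_q)$, where

$$
E_q=\frac1{2\pi\mathrm i}\int_{\mathcal C}e^{zT}z^{\beta-1}(z^\beta+A_q)^{-1}\,dz .
$$

The contour $\mathcal C$ consists of the rays $\arg z=\pm3\pi/4$, $|z|\ge1/T$, and the arc $|z|=1/T$, $|\arg z|\le3\pi/4$. By the spectral theorem, the resolvents on $\mathcal C$ are uniformly bounded from $L^2$ to $\mathcal D$, and hence from $\mathcal D^*$ to $L^2$. Also $\int_{\mathcal C}|e^{zT}z^{\beta-1}|\,|dz|=CT^{-\beta}$. The resolvent identity and (6.12) therefore give

$$
\|E_q\|_{L^2\to\mathcal D}\lesssim T^{-\beta},\qquad \|E_q-E_{q'}\|_{L^2\to L^2}\lesssim T^{-\beta}\|q-q'\|_{\mathcal D^*}.
$$

In particular $u_q(T)$ is uniformly bounded. Moreover,

$$
u_q(T)-u_{q'}(T)=(I-E_q)(v_q-v_{q'})+(E_q-E_{q'})(u_0-v_{q'}).
$$

For large $T$ it follows that

$$
\|u_q(T)-u_{q'}(T)\|_{L^2}\simeq\|q-q'\|_{\mathcal D^*}. \tag{6.13}
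$$

We have $q_\theta-q_{\theta'}=(\theta-\theta')\varphi$, with $\varphi$ as in Section 6.6. For $b>2$, $\varphi$ is bounded in $C^2$ on balls of $C^b$. So Conditions 3.1 and 3.2 hold with $\kappa=2$.

Let $\theta\in\mathcal B(M)$ have prediction error at most $t$, and put $k=q_\theta-q_{\theta_0}$. Since $k$ is supported in $K'$, (6.13) gives $\|k\|_{H^{-2}(\mathbb R)}\lesssim t$. Splitting $k$ at wavelet level $J$ yields

$$
\|k\|_{L^{p\wedge2}}\lesssim2^{2J}t+2^{-J\alpha},\qquad \|k\|_{L^2}\lesssim2^{2J}t+2^{-J\alpha_*}.
$$

Optimizing over $J$ gives $\omega_{p\wedge2}(M,t)\lesssim t^{\alpha/(\alpha+2)}$ and $\omega_2(M,t)\lesssim t^{\alpha_*/(\alpha_*+2)}$. Since $\varepsilon_N^{\alpha/(\alpha+2)}=\delta_N=N^{-\alpha/(2\alpha+5)}$, both rates follow from (3.3).

For the lower bound take $2^J\simeq n$, and choose of order $n$ wavelets of level $J$ with disjoint supports in $K$. Consider the functions

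$$
c_02^{-J(\alpha+1/2)}\sum_i\iota_i\psi_i,\qquad \iota_i\in\{0,1\}.
$$

For small $c_0$ they lie in $\mathcal B(R_0)$. The Varshamov–Gilbert bound selects $e^{cn}$ of them whose potentials are pairwise at least $c\,c_0\delta_N$ apart in $L^1$. By Condition 3.1, the KL divergences between the corresponding data laws are at most $Cc_0^2n$. For small $c_0$, Fano's inequality [21, Chapter 2] gives a minimax lower bound of order $\delta_N$ in $L^1$, and hence in $L^{p\wedge2}$. $\square$

### 6.8. Contraction rates of the Calderón problem

*Proof of Theorem 4.3.* Let $P^y$ be the Poisson kernel of the Laplacian with pole $y\in\partial\mathcal Z$. For $f=e^\theta$ put $P_f^y=P^y+v$, where $v\in H^1_0$ solves

$$
\nabla\cdot(f\nabla v)=-\nabla\cdot\big((f-1)\nabla P^y\big).
$$

Then $P^y_f$ is the Poisson kernel for the conductivity $f$. With $f'=e^{\theta'}$, Green's formula gives

$$
\big(\mathcal G(\theta)-\mathcal G(\theta')\big)(y,y')=\int_{K'}(f-f')\,\nabla P_f^y\cdot\nabla P_{f'}^{y'} .
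$$

The energy estimate gives $\|\nabla P_f^y\|_{L^2(K')}\le Ce^{2\|\theta\|_\infty}$, uniformly in $y$. Taking $\theta'=0$ shows that $U(M)=Ce^{3M}$ is admissible. Interior elliptic estimates bound $\|\nabla P^y_f\|_{L^\infty(K')}$ on balls of $C^b$. This proves Conditions 3.1 and 3.2 with $\kappa=0$.

Alessandrini's theorem [4] states the following. If $f,f_0$ are bounded below and bounded in $H^{s+2}(\mathcal Z)$ for some $s>d/2$, then

$$
\|f-f_0\|_\infty\le C\,\big|\log\|\Lambda_f-\Lambda_{f_0}\|_{H^{1/2}\to H^{-1/2}}\big|^{-c}
$$

whenever the operator norm is small. Our assumption on $\alpha$ supplies these bounds on $\mathcal B(M)$. The operator norm is at most a constant times the $L^2$ norm of the kernel. Hence $\omega_2(M,t)\le C|\log t|^{-c}$ for small $t$, and (3.3) applies. $\square$

## 7. Proofs of the concentration of Besov priors

### 7.1. Some facts about the univariate $p$-exponential distribution

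Direct integration gives $\mathbb E|\xi|^p=1$ and $\mathbb Ee^{t|\xi|^p/p}=(1-t)^{-1/p}$ for $t<1$. It also gives

$$
D\big(\operatorname{Law}(a+\tau\xi)\Vert\pi\big)=\log\frac1\tau-\frac1p+\frac1p\,\mathbb E|a+\tau\xi|^p, \tag{7.1}
$$

$$
ce^{-Cv^p}\le\mathbb P(\xi>v)\le Ce^{-cv^p}\qquad(v\ge0). \tag{7.2}
$$

**Lemma 7.1.** *For $0<t<1$, the law of $(1-t)\xi_1+t\xi_2$ is at most $(1-t)^{-2}\pi$.*

*Proof.* Let $\varphi$ be the density of $\pi$. If $x=(1-t)y+tv$, convexity gives $|x|^p\le|y|^p+t|v|^p$. Thus $\varphi(y)\le\varphi(x)e^{t|v|^p/p}$. The density of the sum at $x$ is therefore

$$
\frac1{1-t}\int\varphi\Big(\frac{x-tv}{1-t}\Big)\varphi(v)\,dv\le(1-t)^{-1-1/p}\varphi(x).\qquad\square
$$

### 7.2. Concentration of Besov priors and of product measures

**Lemma 7.2.** *We have $\Pi e^{\mathcal E}\le e^{Cn}$, and $\Pi(\rho>t)\le e^{-cnt^p}$ for $t\ge C$. Moreover, a set of full $\Pi$-measure has a countable partition into cells $B_z$ of $|\cdot|_w$-diameter at most $C$ such that*

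$$
\sum_z\Pi(B_z)^{1/2}\le e^{Cn}.
$$

*Proof.* For every $c>0$ we have $\sum_{i>n}e^{-cs_i}\le Cn$. The integral $\Pi e^{\mathcal E}$ is a product over coordinates. Its $i$-th factor is at most $2^{1/p}$ for $i\le n$, and at most $1+Ce^{-cs_i}$ for $i>n$. This proves the first bound. The second follows from it by (6.2) and Markov's inequality.

Put $z_i=\operatorname{sgn}(x_i)\lfloor|x_i|/s_i\rfloor$. By the Borel–Cantelli lemma, $z$ is $\Pi$-almost surely finitely supported. Let $B_z$ be the corresponding level sets. Their diameters are at most $2|s|_w\le C$. By (7.2),

$$
\sum_{k\in\mathbb Z}\pi(z_i=k)^{1/2}\le1+C\sum_{k\ge1}e^{-cks_i}\le\begin{cases}C/s_i,&i\le n,\\ 1+Ce^{-cs_i},&i>n.\end{cases}
$$

Multiply over $i$ and use (6.2). $\square$

**Lemma 7.3.** *Let $Q$ be a product measure carried by a thin box $B$, and let $Q(A)\ge1/2$. For all $x$ outside a set of $Q$-mass at most $Cn^{-1/2}$, there is $y\in A$ with $|x-y|_w<1$ and $\rho(x-y)\le2$.*

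*Proof.* Since $4\eta\le\gamma_0<\gamma_1$, the box has $\rho$-diameter at most $2$, and $\sum_iw_i^2u_i^2<\infty$. Hence

$$
\phi(x)=\inf_{y\in A\cap B}|x-y|_w^2
$$

is bounded on $B$ and continuous in the product topology. Changing $x_i$ within $B$ changes $\phi$ by at most $4w_i^2u_i^2$. The Efron–Stein inequality, extended to countably many coordinates by martingale convergence, gives

$$
\operatorname{Var}_Q\phi\le C\sum_iw_i^4u_i^4 .
$$

For $i\le m$ we have $w_i\le i^{-1/2}n^{\gamma_2}\le i^{-1/2}N^{1/2}$. For $i>m$ we have $w_i\le i^{-1/2}n^{\eta\gamma_2}$. By the choice of $\eta$,

$$
\operatorname{Var}_Q\phi\le CN^{-2}+Cn^{4\eta\gamma_2}m^{-1+16\eta}\le Cn^{-1+\eta(4\gamma_2+17)}\le Cn^{-1/2}.
$$

Finally, $\phi$ vanishes on $A\cap B$. Therefore

$$
\operatorname{Var}_Q\phi\ge Q(\phi=0)\,Q(\phi\ge1)\ge\tfrac12Q(\phi\ge1),
$$

which proves the claim. $\square$
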